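\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tmin}{T_{\min}}

\title[When is the straight pursuit the fastest?]{When is the straight pursuit
the fastest? A friction threshold for one driver and one evader in a
``guidance by repulsion'' model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fast an evader can be brought to a distant target in the
guidance-by-repulsion model of Ko and Zuazua. We take one driver and one evader
with a common friction coefficient $\nu$, bounded controls, a linear pursuit
force of maximal stiffness one, and a singular repulsion kernel from a class
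containing $r^{-m}$, $m\ge2$. If $\nu\ge2$, no control produces a higher
long-time average speed than the straight pursuit. The minimal time for a
target at a large distance $L$ is then $\nu L+O(1)$, and every control which is
optimal up to a bounded delay stays near the straight pursuit outside a set of
times of bounded measure. If $\nu<2$, the minimal time is only of order
$\log L$: the driver spirals away, stops rotating, and falls back on the
evader. We determine this time up to an additive constant when $\nu\ge1$ or the
bound on the circumvention control is at least $1/2$. Finally, for the kernel
$r^{-2}$ and a circumvention bound larger than $2$, three or more mutually
non-interacting drivers have a periodic motion which is faster than all steady
formations, at every friction.
\end{abstract}

\maketitle

\section{Introduction}

In a herding problem, a few \emph{drivers} have to move some \emph{evaders}
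which do nothing but run away from them. The standard example is a dog working
sheep \cite{Strombom}. The \emph{guidance-by-repulsion} model of Escobedo,
Iba\~nez and Zuazua \cite{EIZ}, in the form given to it by Ko and Zuazua
\cite{KZ}, describes this situation by Newton's law with friction. The driver
has two controls. One regulates the pursuit of the evader, and the other
produces a circumvention motion around it.

Ko and Zuazua proved that one driver can lead one evader to any point, if the
time is long enough. They also computed optimal controls and found a recurring
pattern: after a short turn, the driver chases the evader along a straight
line. This is what one would expect, since a sideways motion of the driver
seems to be wasted.

The question of this paper is whether the expectation is correct.
\emph{Over a long distance, is the straight pursuit the fastest way to move the
evader?} The driver does not feel the reaction to the force which it exerts,
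and the circumvention control can supply energy. Hence no conservation law
limits the speed of the evader.

For one driver and one evader, under the assumptions of Section
\ref{sec:form}, the answer is decided by the friction coefficient $\nu$. Let
$L$ be the distance to the target.
\begin{itemize}
\item If $\nu\ge2$, the speed of the straight pursuit is a limit for the
long-time average speed, however strong the circumvention control is. The
minimal time is $\nu L+O(1)$, and the pattern seen in \cite{KZ} holds for all
nearly optimal controls.
\item If $\nu<2$, the minimal time is of order $\log L$, however weak the
circumvention control is.
\end{itemize}
The threshold depends neither on the repulsion kernel, within our class, nor on
the circumvention bound. It coincides with the reference value $\nu=2$ of the
simulations in \cite{KZ}. Thus any decrease of that value makes the straight
pursuit exponentially slower than the best strategy for distant targets.

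The two subsections below fix the setting and review earlier work. Section
\ref{sec:results} states the results for one driver and one evader, and Section
\ref{sec:proofs} proves them. Section \ref{sec:multi} examines the speed limit
for a compact herd and for a team of drivers. Section \ref{sec:con} lists some
open problems.

\subsection{Problem formulation and the minimal time}\label{sec:form}

We identify the plane with $\mathbb C$. Let $u_d$ and $u_e$ be the positions of
the driver and the evader, and let $u=u_d-u_e$. We study the one-driver and
one-evader model of \cite{KZ} with the pursuit kernel $f_d\equiv1$ of its
simulations:
\begin{equation}\label{model}
\begin{cases}
\ddot u_d+\nu\dot u_d=-\kappa^p(t)\,u+i\kappa^c(t)\,u,\\
\ddot u_e+\nu\dot u_e=-f_e(|u|)\,u.
\end{cases}
\end{equation}
Here $\nu>0$. The initial data are arbitrary with $u(0)\neq0$, and the origin
is chosen so that $u_e(0)=0$. For a fixed $K>0$, measurable controls are called
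\emph{admissible} if
\begin{equation}\label{adm}
0\le\kappa^p(t)\le1\quad\text{and}\quad|\kappa^c(t)|\le K.
\end{equation}
The kernel $f_e$ is a positive $C^2$ function on $(0,\infty)$, and we always
assume
\begin{equation}\label{H}
(1/f_e)''>0,\qquad f_e(1)=1,\qquad \int_0^1 rf_e(r)\,dr=\infty .
\end{equation}
The second condition fixes the unit of length, and the third is the
non-collision condition of \cite{KZ}. All kernels $f_e(r)=r^{-m}$ with $m\ge2$
satisfy \eqref{H}. The optimal controls in \cite{KZ} are computed with $m=2$
and $K=5$.

For each unit vector $n$, the controls $(\kappa^p,\kappa^c)=(1,0)$ admit the
solution
\[ u\equiv-n,\qquad \dot u_e\equiv n/\nu . \]
We call it the \emph{straight pursuit} in the direction $n$. Its speed is
$1/\nu$.

\begin{definition}
For a target $u_f\neq0$, put $L=|u_f|$ and $n_f=u_f/L$. The \emph{minimal time}
$\Tmin(u_f)$ is the infimum of the times $T$ such that $u_e(T)=u_f$ for some
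admissible controls.
\end{definition}

The letters $c$, $C$ and $L_0$ denote positive constants which may change from
line to line. Unless otherwise stated, they depend only on $\nu$, $K$, $f_e$
and the initial data. They never depend on the control, the time horizon or the
target.

\subsection{Related works on herding and turnpikes}

The closest results known to us are the following.
\begin{itemize}
\item In \cite{EIZ}, the number and the duration of the circumvention maneuvers
are minimized by numerical shooting, for a model with different kernels. In
\cite{KZ}, well-posedness, the asymptotic motion under constant controls and
the controllability of $u_e$ are proved. No estimate of the minimal time in
terms of $L$ is given, and optimal controls are studied numerically. The sequel
\cite{KZ2} develops numerical methods for large herds.

\item In \cite{Ranganathan}, optimization in a different herding model produces
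side-to-side, circling and direct driving regimes. In \cite{Singh}, spiral and
circular paths of a single herder are shown to bring evaders near a target.

\item For point vortices \cite{DG} and other singular particle systems
\cite{MNR}, one agent controls the others in an arbitrary time. These results
impose no constraint such as \eqref{adm}.

\item The tendency of long optimal trajectories to stay near a steady motion is
the \emph{turnpike property} \cite{TZ}. Versions for motions of constant
velocity are in \cite{FFOW,Trelat}. It is well known that a strict dissipation
inequality, in the sense of \cite{Willems}, implies an integral turnpike
estimate; see \cite{FKJB,TZhang}.
\end{itemize}

We use this last principle. However, a general result such as that of
\cite{Trelat} assumes the dissipation inequality, uniformly bounded optimal
trajectories, and a steady control in the interior of the constraints. Here
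$\kappa^p=1$ lies on the boundary, and admissible trajectories can grow
exponentially. Our main tool is an explicit storage function for $\nu\ge2$.
For $\nu<2$, we show that the speed limit which it implies is false.

\section{The minimal time: One driver and one evader}\label{sec:results}

Write $u=re^{i\theta}$ with $\theta$ continuous, $\omega=\dot\theta$, and let
$\phi(r)=rf_e(r)$ be the strength of the repulsion. The equation
\begin{equation}\label{rel}
\ddot u+\nu\dot u=\big(-\kappa^p+i\kappa^c+f_e(r)\big)u
\end{equation}
of the relative position is equivalent to
\begin{align}
&\ddot r+\nu\dot r+r=\phi(r)+gr,\qquad g:=\omega^2+1-\kappa^p\ge0,\label{rad}\\
&\dot\omega+(\nu+2\dot r/r)\,\omega=\kappa^c.\label{ang}
\end{align}
So every maneuver enters the equation of the distance as an outward force. The
issue is whether an outward force can later produce a large value of $\phi(r)$.
The threshold $\nu=2$ is the critical damping of the left-hand side of
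\eqref{rad}.

\subsection{A speed limit}

\begin{theorem}\label{T1}
Suppose that \eqref{H} holds and $\nu\ge2$. Then, for all admissible controls
and all $T>0$, the solution of \eqref{model} satisfies
\[ \int_0^T|\dot u_e(t)|\,dt\le\frac T\nu+C, \]
where $C$ is independent of $K$.
\end{theorem}

In particular, no maneuver gains more than a bounded distance over the straight
pursuit.

\subsection{Linear and logarithmic minimal times}

Using the principal square root, define $\sigma>0$ and $\varpi>0$ by
\begin{equation}\label{lambda}
\lambda=\sigma+i\varpi:=-\frac\nu2+\sqrt{\frac{\nu^2}4+iK}.
\end{equation}
This is the unstable root of $\lambda^2+\nu\lambda=iK$.

\begin{theorem}\label{T2}
Suppose that \eqref{H} holds and $K>0$. For every target with $L\ge L_0$, the
minimal time of \eqref{model} has the following properties.
\begin{enumerate}
\item If $\nu\ge2$, then $|\Tmin(u_f)-\nu L|\le C$.
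\item If $\nu<2$, then $c\log L\le\Tmin(u_f)\le\sigma^{-1}\log L+C$.
\item If $\nu<2$ and $\nu+2\sigma\ge1$, then
$|\Tmin(u_f)-\sigma^{-1}\log L|\le C$.
\end{enumerate}
\end{theorem}

Since $(\nu+2\sigma)^2=\frac12\big(\nu^2+\sqrt{\nu^4+16K^2}\big)$, the extra
condition in (3) holds whenever $\nu\ge1$ or $K\ge1/2$.

The upper bound in (1) comes from turning and then pursuing, as in
\cite{EIZ,KZ}. The upper bound in (2) comes from a control with two switches,
\begin{equation}\label{strike}
(\kappa^p,\kappa^c)=
\begin{cases}
(0,K)&\text{on }[0,s)\quad\text{(spiral)},\\
(0,-K)&\text{on }[s,t_s)\quad\text{(brake)},\\
(1,0)&\text{after }t_s\quad\text{(strike)}.
\end{cases}
\end{equation}
The driver spirals out to a distance of order $L$, cancels its angular
velocity, and falls on the evader. During the first two stages the evader moves
by $O(\log L)$. It covers the remaining distance in a time at most
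$\pi/\sqrt{1-\nu^2/4}$.

\begin{remark}
The controls \eqref{strike} are bounded, but the forces are not bounded
uniformly in $L$. The strategy uses both the linear growth in $u$ of the
driver's forces and the singularity of the repulsion. Thus part (2) also
describes what these two modeling choices allow at low friction.
\end{remark}

\subsection{The shape of nearly optimal trajectories}

Besides the minimal time, we consider the cost with free final time used in
\cite{KZ},
\begin{equation}\label{J}
J=|u_e(T)-u_f|^2+\delta_1\int_0^T|\kappa^c|^2dt+\delta_2T,
\qquad\delta_1\ge0,\quad\delta_2>0.
\end{equation}

\begin{theorem}\label{T3}
Suppose that \eqref{H} holds, $L\ge L_0$ and $B>0$. Below, $c$ and $C$ may also
depend on $B$.
\begin{enumerate}
\item Let $\nu\ge2$. If admissible controls satisfy
\begin{equation}\label{near}
T\le\nu L+B\quad\text{and}\quad|u_e(T)-u_f|\le B,
\end{equation}
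then the path of the evader on $[0,T]$ has length at most $L+C$, and
\begin{equation}\label{turnpike}
\int_0^T\min\big\{1,\ |u+n_f|^2+|\dot u|^2+1-\kappa^p\big\}\,dt\le C.
\end{equation}
Moreover, all admissible controls and final times with $J\le\inf J+1$ satisfy
\eqref{near}, with a value of $B$ which depends on $\delta_1,\delta_2$ but not
on the target.

\item Let $\nu<2$ and $\nu+2\sigma\ge1$. If admissible controls satisfy
$u_e(T)=u_f$ with $T\le\Tmin(u_f)+B$, then $\max_{[0,T]}|u|\ge cL$.
\end{enumerate}
\end{theorem}

By Theorem \ref{T2}, part (1) covers all controls which reach the target within
a bounded delay of the minimal time. For $\varepsilon\le1$, it shows that the
total time during which $|u+n_f|+|\dot u|\ge\varepsilon$ is at most
$C/\varepsilon^2$, however far the target is. In the setting of part (2), the
opposite holds: a nearly optimal driver \emph{must} leave the evader by a
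distance comparable to that of the target.

\section{Proofs of results on the minimal time}\label{sec:proofs}

We begin with some consequences of \eqref{H}. The function $h=1/f_e$ is
positive and strictly convex. Since $f_e$ is unbounded near zero, $h(0+)=0$.
Therefore $\phi(r)=r/h(r)$ is strictly decreasing, and
\[ \phi(1)=1,\qquad m:=h'(1)>1,\qquad\phi'(1)=1-m. \]
The potential $P(r)=\int_1^r(s-\phi(s))\,ds$ satisfies $P(r)\ge(r-1)^2/2$ and
$P(0+)=\infty$. For the energies $E=\frac12|\dot u|^2+P(r)$ and
$E_r=\frac12\dot r^2+P(r)$, we have
\begin{equation}\label{energy}
\dot E=-\nu|\dot u|^2+(1-\kappa^p)r\dot r+\kappa^cr^2\omega,\qquad
\dot E_r=-\nu\dot r^2+gr\dot r.
\end{equation}
In particular, $\dot E\le C(1+E)$. As in \cite{KZ}, it follows that solutions
are global and that $r$ never vanishes.

\subsection{The dissipation inequality}

\begin{lemma}\label{Ldiss}
Let $\nu\ge2$, and let $r\in W^{2,\infty}(0,T)$ be positive on $[0,T]$ and
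satisfy $\ddot r+\nu\dot r+r=\phi(r)+gr$ for some function $g\ge0$. Put
\[ d=\min\{1,\ (r-1)^2+\dot r^2+g\}. \]
Then
\[ \int_0^T\phi(r)\,dt+c\int_0^Td\,dt\le T+C, \]
where $c$ and $C$ depend only on $\nu$, $f_e$, $r(0)$ and $\dot r(0)$.
\end{lemma}

\begin{proof}
Since $\nu\ge2$, there is $a\in(0,1]$ with $a+1/a=\nu$. Set $q=r+a\dot r$ and
$y=q/r$. Then
\begin{equation}\label{q}
\dot q=a\big(\phi(r)+gr-q\big),
\end{equation}
so $q$ remains positive once it is positive.

\emph{Step 1: The storage function.} When $q>0$, define
\[ S=\frac1a\log q+a\int_1^r\frac{f_e(s)}s\,ds . \]
From \eqref{q} and $a\dot r/r=y-1$, we get
\[
\dot S=\frac{f_e+g}y-1+f_e\,(y-1)=f_e-1+\frac{f_e\,(y-1)^2+g}y .
\]
Let $\mu=1-1/m>0$ and
\[
\Delta(r):=\mu\big(f_e(r)-1\big)-\big(\phi(r)-1\big)
=\frac{h(r)-1-m(r-1)}{m\,h(r)} .
\]
We obtain the identity
\begin{equation}\label{identity}
\phi(r)-1+D=\mu\dot S,\qquad D:=\Delta(r)+\mu\,\frac{f_e\,(y-1)^2+g}y .
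\end{equation}

By the convexity of $h$, the function $\Delta$ is positive except for a
nondegenerate double zero at $r=1$. It tends to $\infty$ as $r\to0$. As
$r\to\infty$, it tends to $1/m-\phi(\infty)$, which is positive because
$\phi(\infty)\le1/h'(2)<1/m$. Hence $\Delta\ge c\min\{1,(r-1)^2\}$.

It follows that $D\ge c$ if $r\notin[\frac12,2]$. The same is true if
$r\in[\frac12,2]$ and $y>2$, since then $(y-1)^2/y>1/2$. In the remaining case,
$D\ge c\big((r-1)^2+\dot r^2+g\big)$. We may thus fix $c_0>0$ such that
\[ D\ge c_0d\ \text{ when }q>0,\qquad c_0\le1-\phi(3/2). \]
Our goal is to bound $I(0,T)$ from above, where
\[ I(t',t''):=\int_{t'}^{t''}\big(\phi(r)-1+c_0d\big)\,dt . \]
Since $q(0)$ may be negative and $S$ is unbounded, the two ends of the time
interval need a separate argument.

\emph{Step 2: The initial interval.} Let $t_0$ be the first time in $[0,T]$
with $y\ge1/2$, and $t_0=T$ if there is none. On $[0,t_0)$, we have
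$\dot r<-r/(2a)$. Hence $E_r$ does not increase there, by \eqref{energy}, and
$r\ge r_0$ on $[0,t_0]$ for some $r_0>0$ determined by the initial data. Since
$r(t_0)\le r(0)e^{-t_0/(2a)}$, we get $t_0\le C$ and $I(0,t_0)\le C$.

We may now assume $t_0<T$. Then $q(t_0)\ge r_0/2$, so that $S(t_0)\ge-C$, and
$q>0$ on $[t_0,T]$.

\emph{Step 3: The final interval.} Let $\tau$ be the last time in $[t_0,T]$
with $q\le2$, and $\tau=t_0$ if there is none. On $(\tau,T]$, we have
$\dot r=(q-r)/a\ge1/2$ whenever $r\le3/2$. Thus $r$ passes through the region
$r\le3/2$ at most once, and it does so with speed at least $1/2$. The integrand
of $I$ is at most $\phi(r)$ in this region and is nonpositive outside it.
Therefore
\begin{equation}\label{last}
I(\tau,T)\le2\int_{\min\{r(\tau),3/2\}}^{3/2}sf_e(s)\,ds .
\end{equation}
If $\tau=t_0$, this is at most $C$, and the proof is finished. Otherwise
$q(\tau)\le2$, and \eqref{identity} gives
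\begin{equation}\label{middle}
I(t_0,\tau)\le\mu\big(S(\tau)-S(t_0)\big)
\le C+\mu a\int_1^{r(\tau)}\frac{f_e(s)}s\,ds .
\end{equation}
If $r(\tau)\ge1$, both right-hand sides are bounded, because $f_e(s)\le1/s$ for
$s\ge1$. If $r(\tau)<1$, the sum of \eqref{last} and \eqref{middle} yields
\[ I(t_0,T)\le C+\int_{r(\tau)}^1\Big(2s-\frac{\mu a}s\Big)f_e(s)\,ds . \]
The integrand is negative near zero, so this is bounded from above uniformly in
$r(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The equation of the evader implies
\[
|\dot u_e(t)|\le e^{-\nu t}|\dot u_e(0)|+\int_0^te^{-\nu(t-s)}\phi(r(s))\,ds .
\]
Hence $\nu\int_0^T|\dot u_e|\,dt\le|\dot u_e(0)|+\int_0^T\phi(r)\,dt$. We
conclude by applying Lemma \ref{Ldiss} to \eqref{rad}.
\end{proof}

\subsection{Two strategies to reach the target}

Both strategies end with a radial motion. The next lemma allows us to hit the
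target exactly. It uses the Poincar\'e--Miranda theorem \cite{Kulpa}: a
continuous map from a rectangle to $\mathbb C$ has a zero if its real part has
opposite (weak) signs on one pair of opposite sides, and its imaginary part has
opposite signs on the other pair.

\begin{lemma}\label{Laim}
Consider admissible controls on $[0,t_s]$, indexed by $s$ in a compact
interval. Suppose that $\omega(t_s)=0$, that the state at time $t_s$ and the
angle $\Theta(s):=\theta(t_s)$ are continuous in $s$, and that the range of
$\Theta$ has length at least $3\pi$. Extend the controls by
$(\kappa^p,\kappa^c)=(1,0)$, and put
\[
X_s(\tau)=\int_0^\tau\frac{1-e^{-\nu(\tau-t)}}\nu\,\phi\big(r(t_s+t)\big)\,dt .
\]
Assume that there are $b\le L/2$ and $\bar\tau>0$ such that, for every $s$,
\[
|u_e(t_s)|+\nu^{-1}|\dot u_e(t_s)|\le b\quad\text{and}\quad
X_s(\bar\tau)\ge L+b .
\]
Then $u_e(t_s+\tau)=u_f$ for some $s$ and some $\tau\in[0,\bar\tau]$.
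\end{lemma}

\begin{proof}
By \eqref{ang}, the angle is constant after $t_s$. Hence
\[ u_e(t_s+\tau)=\xi(s,\tau)-e^{i\Theta(s)}X_s(\tau),\qquad|\xi|\le b. \]
Write $u_f=-Le^{i\Theta_*}$, choosing $\Theta_*$ so that both
$\Theta_*\pm\pi/4$ are values of $\Theta$. Restrict $s$ to a subinterval on
which $|\Theta-\Theta_*|\le\pi/4$ and whose endpoints give these two values.
Consider the continuous map
\[
H(s,\tau)=e^{-i\Theta}\big(u_e(t_s+\tau)-u_f\big)
=e^{-i\Theta}\xi-X_s(\tau)+Le^{i(\Theta_*-\Theta)} .
\]
Since $b<L/\sqrt2$, its imaginary part has opposite signs at the two endpoints
in $s$. Its real part is positive for $\tau=0$ and nonpositive for
$\tau=\bar\tau$. So $H$ has a zero.
\end{proof}

\begin{lemma}\label{Lpursuit}
Let $\nu>0$ and $L\ge L_0$. There are admissible controls with
$\kappa^p\equiv1$ and $\int_0^T|\kappa^c|^2dt\le C$ such that $u_e(T)=u_f$ at a
time $T\le\nu L+C$.
\end{lemma}

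\begin{proof}
We first stop the rotation. The angular momentum $\ell=r^2\omega$ satisfies
$\dot\ell=-\nu\ell+\kappa^cr^2$. Take $\kappa^c=-K\operatorname{sgn}\ell(0)$
until $\ell$ vanishes. During this stage $\dot E\le0$ by \eqref{energy}, so $r$
is bounded from below and $\frac d{dt}|\ell|\le-c$. Hence $\ell$ vanishes at a
finite time $t_1\ge0$.

Next, we turn by an angle $s\in[0,3\pi]$. Fix $\chi\in C_c^\infty(0,1)$ with
integral one. For $\varepsilon\in(0,1]$, prescribe
\[
\omega(t)=s\varepsilon\,\chi\big(\varepsilon(t-t_1)\big)
\quad\text{for }t_1\le t\le t_s:=t_1+1/\varepsilon,
\]
solve \eqref{rad} with $g=\omega^2$, and define $\kappa^c$ by \eqref{ang}. We
have $\dot E_r\le C\omega^2(1+E_r)$ and $\int\omega^2dt\le C$. By Gronwall's
lemma, $(r,\dot r)$ stays in a compact subset of $(0,\infty)\times\mathbb R$
independent of $s$ and $\varepsilon$. Therefore $|\kappa^c|\le C\varepsilon$,
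and we fix $\varepsilon$ so that the control is admissible. Now
$\Theta(s)=\theta(t_1)+s$, and $b$ in Lemma \ref{Laim} can be taken to be a
constant.

After $t_s$, we have $g=0$. By \eqref{energy} and LaSalle's principle,
$(r,\dot r)$ tends to $(1,0)$. The linearization there is
$\ddot z+\nu\dot z+mz=0$, so the convergence is exponential, uniformly on
compact sets of data. It follows that $X_s(\tau)\ge\tau/\nu-C$, and Lemma
\ref{Laim} applies with $\bar\tau=\nu L+C$.
\end{proof}

\begin{lemma}\label{Lstrike}
Let $\nu<2$ and $L\ge L_0$. A control of the form \eqref{strike} gives
$u_e(T)=u_f$ at a time $T\le\sigma^{-1}\log L+C$.
\end{lemma}

\begin{proof}
\emph{Step 1: The spiral.} Consider the solution with controls $(0,K)$ for all
times. Whenever $\kappa^p=0$, equation \eqref{rad} reads
\begin{equation}\label{out}
\ddot r+\nu\dot r=\phi(r)+r\omega^2>0 .
\end{equation}
So $\dot r+\nu r$ increases. If it were bounded, then $r$ would be bounded and
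the right-hand side of \eqref{out} would have a positive lower bound, which is
a contradiction. Hence $\dot r+\nu r\to\infty$, and so $r\to\infty$. In
particular, $\phi(r(t))$ is bounded on $[0,\infty)$.

Let $\lambda'=-\nu-\lambda$. By \eqref{rel}, the functions
$A_+=\dot u-\lambda'u$ and $A_-=\dot u-\lambda u$ satisfy
\[ \dot A_+=\lambda A_++f_e(r)u,\qquad\dot A_-=\lambda'A_-+f_e(r)u . \]
The forcing is bounded and $\Re\lambda'<0<\Re\lambda$. Thus $A_-$ is bounded,
and $A_+$ differs from a multiple of $e^{\lambda t}$ by a bounded function.
Consequently,
\[ u=Ze^{\lambda t}+O(1),\qquad\dot u=\lambda u+O(1), \]
where $Z\ne0$ because $r\to\infty$. This gives
$\dot r/r+i\omega=\lambda+O(e^{-\sigma t})$. For all large $s$, we therefore
have
\[
r(s)\ge ce^{\sigma s},\quad\dot r(s)>0,\quad0<\omega(s)\le2\varpi,\quad
\theta(s)=\varpi s+O(1).
\]

\emph{Step 2: The brake.} At such a time $s$, switch to $(0,-K)$. By
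\eqref{out}, $\dot r$ remains positive. Then \eqref{ang} gives
$\dot\omega\le-K$ as long as $\omega\ge0$. Hence $\omega$ has a first zero
$t_s\le s+2\varpi/K$. This zero is transversal, so $t_s$ and the state at $t_s$
are continuous in $s$. Also, $\phi(r)$ is bounded on $[0,t_s]$, uniformly in
$s$. We obtain
\[
r(t_s)\ge ce^{\sigma s},\quad\Theta(s)=\varpi s+O(1),\quad
|u_e(t_s)|+\nu^{-1}|\dot u_e(t_s)|\le C(1+s).
\]

\emph{Step 3: The strike.} After $t_s$, we have
$\ddot r+\nu\dot r+r=\phi(r)$. Let $\beta=\sqrt{1-\nu^2/4}$,
$\bar\tau=\pi/\beta$ and $\Gamma(t)=\beta^{-1}e^{-\nu t/2}\sin\beta t$. In
Duhamel's formula over half a period, the initial velocity drops out:
\[
0<r(t_s+\bar\tau)=-e^{-\nu\bar\tau/2}\,r(t_s)
+\int_0^{\bar\tau}\Gamma(\bar\tau-t)\,\phi\big(r(t_s+t)\big)\,dt .
\]
Since $\Gamma(t)\le te^{-\nu t/2}\le(1-e^{-\nu t})/\nu$, it follows that
\[ X_s(\bar\tau)\ge e^{-\nu\bar\tau/2}\,r(t_s)\ge c_1e^{\sigma s} \]
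for a constant $c_1>0$.

Define $s_1$ by $c_1e^{\sigma s_1}=2L$. Let $s$ range over $[s_1,s_1+C]$, with
$C$ so large that the range of $\Theta$ has length at least $3\pi$. For large
$L$, Lemma \ref{Laim} applies with $b=L/2$. The target is reached at a time at
most $s_1+C$.
\end{proof}

\subsection{The maximal rate of growth}

We next show that time-dependent controls do not improve on the rate $\sigma$.
As in \cite{KZ}, we modify the energy by a product of the position and the
velocity. This term has to be removed near the singularity.

\begin{lemma}\label{Lgrowth}
If $\nu+2\sigma\ge1$, then $|u(t)|+|u_e(t)|\le Ce^{\sigma t}$ for all
admissible controls and all $t\ge0$.
\end{lemma}

\begin{proof}
Put $\alpha=\sigma+\nu/2$ and $k=\alpha^2+\varpi^2$. By \eqref{lambda}, we have
$k+\nu^2/4=2\alpha^2$ and $K=2\alpha\varpi$. Let
\[ z=\dot u+\frac\nu2u,\qquad V=\frac12|z|^2+\frac k2r^2 . \]
Equation \eqref{rel} gives
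\[
\dot V=-\nu V+\Re\big[(2\alpha^2-\kappa^p+i\kappa^c)\,u\bar z\big]
+\phi(r)\Big(\dot r+\frac\nu2r\Big).
\]
Since $0\le\kappa^p\le1\le4\alpha^2$, we have
\[ |2\alpha^2-\kappa^p+i\kappa^c|\le|2\alpha^2+iK|=2\alpha\sqrt k . \]
Together with $\sqrt k\,r|z|\le V$, this yields
\begin{equation}\label{V}
\dot V\le2\sigma V+\phi(r)\dot r+\frac\nu2\,r\phi(r).
\end{equation}
For a large constant $C_0\ge1$, define the locally Lipschitz function of time
\[ W=V+\int_r^1\phi(s)\,ds-\frac\nu2\min\{r,1\}\,\dot r+C_0 . \]

On the set of times where $r\le1$, we have
\[ W=\frac12|\dot u|^2+\alpha^2r^2+\int_r^1\phi(s)\,ds+C_0\ge1, \]
and hence $\dot W\le-\nu|\dot u|^2+C|\dot u|\le C$ almost everywhere on that
set.

Where $r>1$, we have $\phi\le1$ and $|W-C_0-V|\le C\sqrt V$. For large $C_0$,
this implies $W\ge1+V/2$ and $V\le W+C\sqrt W$. By \eqref{rad},
$\ddot r\ge-r-\nu|\dot r|$. Therefore \eqref{V} gives
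\[
\dot W\le2\sigma V+\frac\nu2r-\frac\nu2\ddot r\le2\sigma W+C\sqrt W .
\]

In both cases, $\frac d{dt}\sqrt W\le\sigma\sqrt W+C$ and $r\le C\sqrt W$. So
$r\le Ce^{\sigma t}$. Finally, the driver's equation in \eqref{model} and
$u_e=u_d-u$ show that
\begin{equation}\label{ue}
|u_e(t)|\le C+r(t)+C\int_0^tr(s)\,ds,
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Part (1) follows from Theorem \ref{T1} and Lemma \ref{Lpursuit}. Part (3)
follows from Lemmas \ref{Lstrike} and \ref{Lgrowth}. The upper bound in (2) is
Lemma \ref{Lstrike}. For the lower bound in (2), replace $K$ by
$\max\{K,1/2\}$. This does not increase the minimal time, and Lemma
\ref{Lgrowth} applies to the larger bound.
\end{proof}

\subsection{Nearly optimal trajectories}

\begin{proof}[Proof of Theorem \ref{T3}]
(1) The bound on the length follows from Theorem \ref{T1} and \eqref{near}. Let
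$n=u/r$ and $w(t)=1-e^{-\nu(T-t)}$. The equation of the evader gives
\[ \nu u_e(T)=w(0)\,\dot u_e(0)-\int_0^Tw\,\phi(r)\,n\,dt . \]
Take the scalar product with $n_f$, and use
$-n\cdot n_f=1-\frac12|n+n_f|^2$. By \eqref{near} and $w\le1$, we get
\[
T-C\le\int_0^T\phi(r)\,dt-\frac12\int_0^Tw\,\phi(r)\,|n+n_f|^2dt .
\]
Lemma \ref{Ldiss} then implies
\begin{equation}\label{both}
\int_0^Td\,dt+\int_0^Tw\,\phi(r)\,|n+n_f|^2dt\le C .
\end{equation}
Since $d=1$ when $r>2$, the set of times with $r>2$ or $t>T-1$ has measure at
most $C$. At the other times, $w\phi(r)\ge c$, and the integrand of
\eqref{turnpike} is at most $2|n+n_f|^2+4d$. Hence \eqref{both} proves
\eqref{turnpike}.

Now suppose that $J\le\inf J+1$, and let $\eta=|u_e(T)-u_f|$. Lemma
\ref{Lpursuit} gives
\[ \eta^2+\delta_2T\le\delta_2\nu L+C, \]
where $C$ also depends on $\delta_1$ and $\delta_2$. Thus $T\le\nu L+C$. By
Theorem \ref{T1}, $T\ge\nu(L-\eta)-C$. It follows that
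$\eta^2\le\delta_2\nu\eta+C$, so $\eta$ is bounded and \eqref{near} holds.

(2) Let $R=\max_{[0,T]}r$. Lemma \ref{Lgrowth} gives
$r(t)\le C\sqrt R\,e^{\sigma t/2}$ on $[0,T]$, and Theorem \ref{T2} gives
$e^{\sigma T}\le CL$. From \eqref{ue}, we obtain $L\le C+R+C\sqrt{RL}$. Since
$R\ge r(0)$, this implies $R\ge cL$.
\end{proof}

\section{The speed limit with many evaders or many drivers}\label{sec:multi}

In this section, we use the multi-agent model of \cite{KZ} with $f_d\equiv1$,
$f_e(r)=r^{-2}$ and the same friction $\nu$ for all agents. Note that
$f_e(|u|)u=1/\bar u$.

\subsection{One driver and a compact herd}

Let $u_{ec}$ be the barycenter of $N$ evaders $u_{e1},\dots,u_{eN}$, and put
$u=u_d-u_{ec}$ and $\xi_k=u_{ek}-u_{ec}$. The driver obeys the first equation
of \eqref{model}. The forces between evaders cancel in pairs, whatever their
kernel is. Hence
\[
\ddot u_{ec}+\nu\dot u_{ec}=-G,\qquad
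G=\frac1N\sum_{k=1}^N\frac1{\bar u-\bar\xi_k}.
\]

\begin{theorem}\label{T4}
Let $\nu\ge2$, $0<\eta\le1/2$ and $\varepsilon=\eta^2/(1-\eta)$. Suppose that a
solution with admissible controls satisfies $u\ne0$ and
$\max_k|\xi_k|\le\eta|u|$ on $[0,T]$. Then
\[
\int_0^T|\dot u_{ec}|\,dt\le
\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}\,\frac T\nu+C,
\]
where $C$ depends only on $\nu$, $\eta$ and the initial values of $u$, $\dot u$
and $\dot u_{ec}$.
\end{theorem}

\begin{proof}
Expand $(1-\bar\xi_k/\bar u)^{-1}$ in a geometric series. Since
$\sum_k\xi_k=0$, we get $|G\bar u-1|\le\varepsilon$. With $r=|u|$, it follows
that
\[
|G|\le\frac{1+\varepsilon}r\quad\text{and}\quad
\ddot r+\nu\dot r+r\ge\frac{\Re(G\bar u)}r\ge\frac{1-\varepsilon}r .
\]
Lemma \ref{Ldiss}, applied to $r/\sqrt{1-\varepsilon}$, gives
$\sqrt{1-\varepsilon}\int_0^Tr^{-1}dt\le T+C$. We conclude as in the proof of
Theorem \ref{T1}.
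\end{proof}

\subsection{A team of drivers and one evader}

Consider $M$ drivers which do not interact with each other, that is,
$\psi_d\equiv0$ in the notation of \cite{KZ}. Each has its own controls
satisfying \eqref{adm}. In terms of $u_j=u_{dj}-u_e$ and $F_j=1/\bar u_j$, the
model is
\begin{equation}\label{team}
\ddot u_j+\nu\dot u_j+\kappa^p_ju_j=i\kappa^c_ju_j+G,\qquad
\ddot u_e+\nu\dot u_e=-G,\qquad G=\frac1M\sum_{j=1}^MF_j .
\end{equation}
A \emph{steady formation} is a solution for which all the $u_j$ are constant.

\begin{theorem}\label{T5}
Let $\nu>0$. In every steady formation of \eqref{team}, the limiting speed of
the evader is at most $1/\nu$. If $M\ge3$ and $K>2$, there are periodic
admissible controls and a solution of \eqref{team}, with periodic $u_j$, such
that no two agents meet and
\[ u_e(t)=vt+O(1)\quad\text{as }t\to\infty,\qquad|v|>1/\nu . \]
\end{theorem}

The proof tests an optimal steady state against a small sinusoidal
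perturbation. This is a classical device in periodic control \cite{BFG}.

\begin{proof}
Write $u_j=e^{\rho_j+i\theta_j}$. Dividing the first equation of \eqref{team}
by $u_j$, we obtain
\begin{align}
\ddot\rho_j+\nu\dot\rho_j+\dot\rho_j^2-\dot\theta_j^2+\kappa_j^p
&=\Re(G\bar F_j),\label{teamre}\\
\ddot\theta_j+(\nu+2\dot\rho_j)\dot\theta_j-\Im(G\bar F_j)
&=\kappa_j^c .\label{teamim}
\end{align}
In a steady formation, the mean of \eqref{teamre} over $j$ gives
$|G|^2=\frac1M\sum_j\kappa^p_j\le1$. This proves the first assertion.

\emph{Step 1: A family of fastest formations.} Let $M\ge3$, $K>2$ and
$\kappa_j^p\equiv1$. Choose distinct real numbers $\gamma_j$ with
\[ 1<|\gamma_j|<K\quad\text{and}\quad\sum_j\gamma_j=0 . \]
For even $M$, take opposite pairs. For odd $M$, take two numbers slightly
larger than one and the negative of their sum, and complete the list by
opposite pairs. Then $F_j=1+i\gamma_j$ and $\kappa^c_j=\gamma_j$ define a
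steady formation $(\rho^0,\theta^0)$ with $G=1$. Its relative positions are
distinct nonzero points on the circle with diameter $[0,1]$.

\emph{Step 2: Periodic perturbations.} Prescribe
$\theta_j=\theta_j^0+\varepsilon\vartheta_j(t)$, with smooth functions
$\vartheta_j$ of period $2\pi/\Omega$. If $\varrho_j$ is the first variation of
$\rho_j$, then the first variations of $F_j$ and \eqref{teamre} are
\begin{equation}\label{lin}
\begin{aligned}
&\delta F_j=-(\varrho_j+\gamma_j\vartheta_j)
+i(\vartheta_j-\gamma_j\varrho_j),\\
&\ddot\varrho_j+\nu\dot\varrho_j+\varrho_j+\gamma_j\vartheta_j
=\Re\big((1-i\gamma_j)\,\delta G\big),\qquad
\delta G=\frac1M\sum_k\delta F_k .
\end{aligned}
\end{equation}
Thus the derivative of \eqref{teamre} with respect to $\rho$ is the operator
\[
\varrho\mapsto\ddot\varrho+\nu\dot\varrho+\varrho+A\varrho,\qquad
A_{jk}=\frac{1+\gamma_j\gamma_k}M .
\]
The matrix $A$ is symmetric and nonnegative. Diagonalizing it, we see that this
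operator is invertible from periodic $C^2$ functions to periodic continuous
functions. By the implicit function theorem, \eqref{teamre} has a periodic
solution
\[ \rho=\rho^0+\varepsilon\varrho+O(\varepsilon^2)\quad\text{in }C^2, \]
where $\varrho$ is the unique periodic solution of \eqref{lin}. We define
$\kappa_j^c=\gamma_j+O(\varepsilon)$ by \eqref{teamim}. For small
$\varepsilon$, the controls are admissible and no two agents meet.

\emph{Step 3: A perturbation with $\delta G=0$.} Put
$p=1-\Omega^2+i\nu\Omega$, and fix $\Omega>0$ so small that
$|p|<\min_j|\gamma_j|$. Since $M\ge3$, there is a nonzero
$\zeta\in\mathbb C^M$ with
\[
\sum_j\zeta_j=0\quad\text{and}\quad
\sum_j\Big(\frac p{\gamma_j}+\gamma_j\Big)\zeta_j=0 .
\]
Take
\[
\varrho_j=\Re\big(\zeta_je^{i\Omega t}\big),\qquad
\vartheta_j=-\gamma_j^{-1}\Re\big(p\,\zeta_je^{i\Omega t}\big).
\]
The two conditions on $\zeta$ give $\Re\delta G=0$ and $\Im\delta G=0$,
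respectively, and these functions solve \eqref{lin}. Hence
$G=1+O(\varepsilon^2)$.

Let $\langle\cdot\rangle$ denote the average over a period. Averaging
\eqref{teamre} over $j$ and over time, we find
\[
\langle|G|^2\rangle
=1+\frac1M\sum_j\big\langle\dot\rho_j^2-\dot\theta_j^2\big\rangle
=1+\frac{\varepsilon^2\Omega^2}{2M}\sum_j|\zeta_j|^2
\Big(1-\frac{|p|^2}{\gamma_j^2}\Big)+O(\varepsilon^3).
\]
The coefficient of $\varepsilon^2$ is positive, whereas
$\langle|G|^2\rangle-|\langle G\rangle|^2=O(\varepsilon^4)$. Therefore
$|\langle G\rangle|>1$ for small $\varepsilon>0$. The equation of the evader
gives the claim with $v=-\langle G\rangle/\nu$.
\end{proof}

\section{Conclusions and open problems}\label{sec:con}

For the model \eqref{model} under \eqref{adm} and \eqref{H}, turning and then
pursuing is optimal up to a bounded delay exactly when $\nu\ge2$. Below this
value, the minimal time is logarithmic in the distance. For the kernel
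$r^{-2}$, the speed limit holds approximately for a herd which remains compact,
and it fails for three or more non-interacting drivers when $K>2$. The
following questions remain open.

\subsection{The fastest motion of a team}
Theorem \ref{T5} is perturbative. It does not determine the optimal speed of a
team, and we have not shown that this speed is finite. Nor does it cover the
repulsion between drivers used in the simulations of \cite{KZ}. We do not know
whether two drivers can exceed the speed $1/\nu$ when $\nu\ge2$.

\subsection{Other frictions and pursuit kernels}
If the two friction coefficients differ, the velocity of the evader enters
\eqref{rad} through a term without a sign. For a nonconstant $f_d$, the
factorization \eqref{q} is lost. In both cases, the condition for the
optimality of the straight pursuit is unknown.

\subsection{A pointwise turnpike estimate}
The estimate \eqref{turnpike} bounds the total duration of the deviations from
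the straight pursuit, but does not locate them in time. For exact minimizers,
\cite{Trelat} suggests a pointwise bound of the form
$C(e^{-ct}+e^{-c(T-t)}+1/L)$. We have not proved such a bound.

\end{document}
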